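# On the Cost of Memory in the Nonmonotone Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the memory $M$ of the max-type nonmonotone line search affects individual runs of the gradient method. The setting is a nondegenerate minimizer of a $C^2$ function, where the largest trial steplength exceeds $2/L$ and $L$ is the largest eigenvalue of the Hessian. Countably many values of this steplength are excluded. We prove that, for all large $M$, every run that keeps backtracking has convergence factor at least $1-4\delta/M$, where $\delta$ is the sufficient decrease parameter. The constant 4 is independent of the function and the dimension, and the runs that stop backtracking start from a null set. For an explicit range of steplengths and large $M$, we find the exact factor of the runs that excite the largest eigenvalue; it is determined by a Farey fraction of order $M$. On quadratics for which one backtracking step suffices, we find the factor for every $M$ in the same range, and it never improves as $M$ grows. Finally, we show that Dai's modified line search can postpone the slowdown but does not remove it, and that it can be slower than the original search.

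**Key Words.** Unconstrained optimization, nonmonotone line search, gradient method, R-linear convergence, lower bounds, Farey fractions.

## 1. Introduction

The line search of Grippo, Lampariello, and Lucidi (Ref. 1) compares a trial value with the largest of the last $M$ function values. Dai (Ref. 2) proved its R-linear convergence for uniformly convex functions. He also reported problems on which it is far slower than the Armijo search, and he proposed a modification that removed this behavior in his tests. We ask whether such a slowdown is exceptional or typical, how large it is, and whether the modification cures it.

Consider the problem
$$\min f(x),\qquad x\in R^n, \tag{1}$$
where $f$ is twice continuously differentiable, and the gradient method
$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k). \tag{2}$$
Write $f_k=f(x_k)$, and fix $\sigma,\delta\in(0,1)$ and an integer $M\ge1$. A steplength $\alpha$ passes the nonmonotone test if
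$$T_k(\alpha):=f(x_k-\alpha g_k)+\delta\alpha\|g_k\|^2\ \le\ R_k:=\max_{0\le j\le\min\{k,M-1\}}f_{k-j}. \tag{3}$$
Given a prior trial steplength $\bar\alpha_k$, the *original search* takes the first of $\bar\alpha_k,\sigma\bar\alpha_k,\sigma^2\bar\alpha_k,\dots$ that passes (3). The *modified search* of Ref. 2 takes $\bar\alpha_k$ if it passes (3). Otherwise, it takes the first of these numbers that satisfies the Armijo condition $T_k(\alpha)\le f_k$. In both cases, $R_k$ is nonincreasing.

We use the trial steplengths
$$\bar\alpha_0=\bar\alpha,\qquad \bar\alpha_{k+1}=\min\{\bar\alpha,\ \sigma^{-s}\alpha_k\}, \tag{4}$$
with a fixed $s\in\{1,2,\dots,\infty\}$. The choice $s=\infty$ gives a constant trial steplength. A finite $s$ gives the common warm start, in which the last step is enlarged and $\bar\alpha$ is only a cap.

Let $x^*$ be a local minimizer at which $H=\nabla^2f(x^*)$ is positive definite. Denote the distinct eigenvalues of $H$ by $\lambda_1<\dots<\lambda_r=L$, and let $\kappa=L/\lambda_1$. If $\bar\alpha L<2(1-\delta)$, every trial step near $x^*$ satisfies the Armijo condition, and the memory has no local effect. We therefore assume throughout that
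$$\bar\alpha L>2. \tag{5}$$
A *run* is a sequence generated by (2)–(4) with $x_k\to x^*$ and $x_k\ne x^*$ for all $k$. It is *persistent* if $\alpha_k<\bar\alpha_k$ infinitely often. Its lower and upper convergence factors are
$$\underline\rho=\liminf_{k\to\infty}[f_k-f(x^*)]^{1/k},\qquad \overline\rho=\limsup_{k\to\infty}[f_k-f(x^*)]^{1/k}. \tag{6}$$

Since Ref. 2, rates have been obtained for averaged reference values (Ref. 3), for nonconvex functions in terms of evaluation complexity (Ref. 4), and for max-type methods under Kurdyka–Łojasiewicz conditions (Refs. 5–6). These are upper bounds on the error, so they do not tell whether a given run is actually slowed down by the memory. Experiments on neural networks indicate that nonmonotone searches keep the steplength near the stability threshold (Ref. 7); see also Ref. 8. For exact line searches, the rates of individual runs have been studied since Akaike (Ref. 9); see Ref. 10 for recent results. We know of no corresponding analysis of (3).

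Our results are of three kinds. First, in Section 2, we exclude countably many values of $\bar\alpha$ and show that every persistent run of the original search satisfies
$$\underline\rho\ge1-4\delta/M,\qquad\text{for all sufficiently large }M. \tag{7}$$
For a uniformly convex function, this covers almost every starting point, however well conditioned the function is. Next, in Section 3, we compute the factor exactly for a range of $\bar\alpha L$. Then, in Section 4, we treat the modified search and compare it with the original one. Section 5 lists what remains open.

## 2. A Lower Bound for General Functions

We normalize $x^*=0$ and $f(x^*)=0$. Let $\Pi_i$ be the orthogonal projector onto the eigenspace of $\lambda_i$, and define
$$z_{k,i}=\tfrac12\lambda_i\|\Pi_ix_k\|^2,\qquad \varphi(\tau)=(1-\tau)^2,\qquad \psi(\tau)=\varphi(\tau)+2\delta\tau. \tag{8}$$
For $\tau>0$, we have $\psi(\tau)<1$ if and only if $\tau<2(1-\delta)$. For $z\in R^r_+$, put $|z|=\sum_iz_i$ and $\Psi(\alpha,z)=\sum_i\psi(\alpha\lambda_i)z_i$. Taylor's theorem gives, uniformly for $\alpha\le\bar\alpha$,
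$$f_k=|z_k|+o(f_k),\qquad z_{k+1,i}=\varphi(\alpha_k\lambda_i)z_{k,i}+o(f_k),\qquad T_k(\alpha)=\Psi(\alpha,z_k)+o(f_k). \tag{9}$$
The relative errors in (9) are small whenever $x_k$ is close to $x^*$, and they vanish if $f$ is quadratic. The symbol $o(\cdot)$ always refers to $k\to\infty$ along one run, with $M$ fixed.

Let $\hat\alpha$ be the largest number $\bar\alpha\sigma^h$, $h=0,1,\dots$, that is less than $2(1-\delta)/L$. Let
$$\mathcal A=\{\hat\alpha,\ \hat\alpha/\sigma,\ \dots,\ \bar\alpha\}.$$
Near $x^*$, every $\alpha\le\hat\alpha$ satisfies the Armijo condition, so $\alpha_k\ge\min\{\bar\alpha_k,\hat\alpha\}$. By (4), every run of either search therefore has $\alpha_k\in\mathcal A$ and $\bar\alpha_k\ge\hat\alpha/\sigma$ for all large $k$.

The following assumption is in force for the rest of the paper.

**Assumption 2.1.** For each eigenvalue $\lambda$ of $H$, no finite nonempty product of numbers $\varphi(\bar\alpha\sigma^h\lambda)$ and $\psi(\bar\alpha\sigma^h\lambda)$, $h\ge0$, equals 0 or 1. Repeated factors are allowed.

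Each such product is a nonconstant polynomial in $\bar\alpha$. Hence, only countably many values of $\bar\alpha$ are excluded.

We show first that persistence is typical. The argument is that of Muşat and Boumal (Ref. 11), applied to a minimizer instead of a saddle point. We use their Theorem 2: if $G$ is a $C^1$ map whose derivative is invertible almost everywhere, then the points whose orbits converge to a fixed point at which $DG$ has an eigenvalue of modulus greater than one form a null set.

**Lemma 2.1.** For all but countably many $\bar\alpha>2/L$, the following holds for either search and every $M$. The starting points from which the iterates converge to $x^*$, without forming a persistent run, have measure zero.

**Proof.** Let $G_\alpha(x)=x-\alpha\nabla f(x)$, and let $E_\alpha$ be the closed set on which $DG_\alpha$ is singular. Each point lies in at most $n$ of the sets $E_\alpha$. Thus, for every ball, the measures of their intersections with the ball have a finite sum, and only countably many $E_\alpha$ have positive measure. Exclude the values $\bar\alpha$ for which some $E_{\bar\alpha\sigma^h}$ has positive measure. By the inverse function theorem, preimages of null sets under each $G_{\bar\alpha\sigma^h}$ are then null.

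By (5) and the quoted theorem, the points whose $G_{\bar\alpha}$-orbits converge to $x^*$ form a null set $\mathcal W$. If the iterates converge to $x^*$ with finitely many rejections, which includes the case where they reach $x^*$, then (4) gives $\alpha_k=\bar\alpha$ for large $k$. So some iterate lies in $\mathcal W$. Hence, $x_0$ belongs to the preimage of $\mathcal W$ under one of countably many finite compositions of the maps $G_{\bar\alpha\sigma^h}$. □

The next lemma shows that the function value cannot fall far below the reference value.

**Lemma 2.2.** There exist $c\in(0,1)$ and $M_1\ge2$, depending only on $H,\bar\alpha,\sigma,\delta$, such that every persistent run of either search with $M\ge M_1$ satisfies
$$f_k\ge cR_k,\qquad\text{for all large }k. \tag{10}$$
Consequently, $\underline\rho\ge c^{1/(M-1)}$.

**Proof.** Let $S_k$ and $U_k$ be the sums of the $z_{k,i}$ with $\bar\alpha\lambda_i<2$ and with $\bar\alpha\lambda_i>2$, respectively. Equality is excluded by Assumption 2.1. Choose $\omega_0\in(0,1)$ such that $\varphi(\alpha\lambda_i)\le\omega_0$ whenever $\alpha\in\mathcal A$ and $\bar\alpha\lambda_i<2$. Applying (9) over the last $M-1$ steps, and using $f_j\le R_k$ for $k-M<j\le k$, we obtain
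$$S_k\le[\omega_0^{M-1}+o(1)]R_k. \tag{11}$$
Let $C=\psi(\bar\alpha L)$, which is the maximum of $\psi$ on $[0,\bar\alpha L]$. Choose $M_1\ge2$ with $\omega_0^{M_1-1}\le1/(4C)$, and put $u_k=U_k/R_k$. If $\bar\alpha_k$ is rejected, then
$$R_k<T_k(\bar\alpha_k)\le C(S_k+U_k)+o(R_k).$$
By (11), it follows that $u_k\ge1/(2C)$ at every late rejection.

Let $c_0\in(0,1)$ be the least of the numbers $\varphi(\alpha\lambda_i)$ with $\alpha\in\mathcal A$. Let $\Gamma>1$ be the least of the numbers $\varphi(\bar\alpha\lambda_i)$ with $\bar\alpha\lambda_i>2$. Since $R_{k+1}\le R_k$, we have
$$u_{k+1}\ge c_0u_k-o(1)\quad\text{always},\qquad u_{k+1}\ge\Gamma u_k-o(1)\quad\text{if }\alpha_k=\bar\alpha. \tag{12}$$
From one rejection to the next, the steplengths increase strictly until they reach $\bar\alpha$, and then they stay there. Thus, if $\mathcal A$ has $m$ elements, at most $m$ of these steps differ from $\bar\alpha$, and they come first. Since the run is persistent, (12) yields
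$$u_k\ge2c:=(c_0/2)^m/(2C),\qquad\text{for all large }k. \tag{13}$$
This and (9) prove (10). The last assertion follows from $f_k\ge cR_k\ge cf_{k-M+1}$. □

To replace $c$ by a universal constant, we examine the search when the reference value is held equal to 1. A *frozen orbit* is a sequence $(\beta_j,\zeta_j)_{j\ge0}$ in $\mathcal A\times R_+^r$ such that, for all $j$ and $i$,
$$\zeta_{j+1,i}=\varphi(\beta_j\lambda_i)\zeta_{j,i},\qquad c\le|\zeta_j|\le1,\qquad \beta_{j+1}\le\sigma^{-s}\beta_j, \tag{14}$$
$$\Psi(\alpha,\zeta_{j+1})\ge1,\qquad\text{for all }\alpha\in\mathcal A\text{ with }\beta_{j+1}<\alpha\le\sigma^{-s}\beta_j. \tag{15}$$
In logarithmic coordinates, each step is a translation. The next proof adapts a familiar principle for piecewise isometries: a bounded orbit that stays away from the discontinuities has an eventually periodic itinerary (compare Ref. 12).

**Lemma 2.3.** Every frozen orbit satisfies $\sup_j|\zeta_j|\ge1/(1+4\delta)$.

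**Proof.** The inequality $(\tau-2)^2\ge0$ means that $2\tau\le3+\varphi(\tau)$. Hence,
$$\Psi(\beta_j,\zeta_j)\le(1+\delta)|\zeta_{j+1}|+3\delta|\zeta_j|.$$
So it suffices to show that, for each $\chi\in(0,1)$, the set $X$ of frozen orbits with $\Psi(\beta_j,\zeta_j)\le\chi$ for all $j$ is empty.

Suppose that $X$ is nonempty. It is compact under termwise convergence and invariant under the shift $j\mapsto j+1$. Since no factor $\varphi(\beta_j\lambda_i)$ vanishes, the support of $\zeta_j$ is constant along each orbit. Choose an orbit in $X$ whose support $I$ has the fewest elements. By (14), $I$ is nonempty. Moreover, $\inf_j\zeta_{j,i}>0$ for every $i\in I$, since otherwise a limit of shifts of this orbit would have a smaller support.

The vectors $(\log\zeta_{j,i})_{i\in I}$ are therefore bounded. So there exist $k<l$ such that
$$\beta_k=\beta_l,\qquad \chi<\zeta_{l,i}/\zeta_{k,i}<1/\chi,\quad\text{for all }i\in I. \tag{16}$$
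We claim that $\beta_{k+j}=\beta_{l+j}$ for all $j\ge0$. Assume this up to some $j$. Then, the ratios $\zeta_{l+j+1,i}/\zeta_{k+j+1,i}$ equal those in (16). If $\alpha:=\beta_{k+j+1}>\beta_{l+j+1}$, then $\alpha\le\sigma^{-s}\beta_{l+j}$, and (15) gives
$$1\le\Psi(\alpha,\zeta_{l+j+1})<\chi^{-1}\Psi(\alpha,\zeta_{k+j+1})\le1,$$
which is impossible. The reverse inequality is excluded in the same way. This proves the claim.

The steplengths are thus periodic from $k$ on. For $i\in I$, the numbers $\zeta_{j,i}$ are bounded above and away from zero. Hence, $\prod_{j=k}^{l-1}\varphi(\beta_j\lambda_i)=1$, contrary to Assumption 2.1. □

**Theorem 2.1.** Suppose that (5) and Assumption 2.1 hold, and let $0<\gamma<1/(1+4\delta)$. Then, there exists $M_0$ such that every persistent run of the original search with $M\ge M_0$ satisfies
$$\underline\rho^{\,M}\ge\gamma. \tag{17}$$
In particular, (7) holds.

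**Proof.** Fix $\gamma'$ with $\gamma<\gamma'<1/(1+4\delta)$. We claim that there exists $N\ge M_1$ with the following property: in every persistent run with $M>N$, each sufficiently late block of $N$ consecutive indices contains an index $l$ with $f_l>\gamma'R_l$.

Suppose not. For each $j\ge2$, choose an integer $J_j$ such that $(1-1/j)^{J_j}<c$ and $N_j:=jJ_j\ge M_1$. There is a persistent run with memory greater than $N_j$ that has arbitrarily late blocks $k\le l<k+N_j$ on which $f_l\le\gamma'R_l$. Take a block so late that, on it, (10) holds, the steplengths lie in $\mathcal A$, and the errors in (9) are at most $f_l/j$.

Since the memory exceeds $N_j$, we have $R_{k+N_j}\ge f_k\ge cR_k$. By the choice of $J_j$, some $l_j\in\{k,k+j,\dots,k+N_j-j\}$ satisfies
$$R_{l_j+j}\ge(1-1/j)R_{l_j}.$$
Consider the finite sequences
$$(\alpha_{l_j+i},\ z_{l_j+i}/R_{l_j}),\qquad 0\le i<j.$$
Along a subsequence of $j$, they converge termwise to an infinite sequence $(\beta_i,\zeta_i)$. The limit satisfies (14), by (4), (9), and (10). It also satisfies (15), because the original search has $T_l(\alpha)>R_l$ for each $\alpha\in\mathcal A$ with $\alpha_l<\alpha\le\bar\alpha_l$. So it is a frozen orbit with $|\zeta_i|\le\gamma'$ for all $i$. This contradicts Lemma 2.3 and proves the claim.

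Now let $M>N$, and let $k$ be large. Choose $l$ with $k-N<l\le k$ and $f_l>\gamma'R_l$. Then,
$$R_{k+M-N}\ge R_{l+M-1}\ge f_l>\gamma'R_k.$$
With (10), this gives $\underline\rho^{\,M}\ge(\gamma')^{M/(M-N)}$, and (17) follows for large $M$. To obtain (7), take $\gamma=e^{-4\delta}$. □

If $f$ is uniformly convex in the sense of Ref. 2, that is, if its Hessian lies between two positive multiples of the identity, then the iterates converge to $x^*$ from every starting point (Ref. 2, Theorem 3.1). Lemma 2.1 and Theorem 2.1 then give the following result.

**Corollary 2.1.** Let $f$ be $C^2$ and uniformly convex. For all but countably many $\bar\alpha>2/L$, there exists $M_0$ such that the original search has $\underline\rho\ge1-4\delta/M$ for every $M\ge M_0$ and almost every $x_0$.

Some values of $\bar\alpha$ must be excluded. Take $f(x)=x^2/2$, $\bar\alpha=3$, $\sigma=1/2$, and $\delta<1/4$. Every step multiplies $f$ by $4$ or by $1/4$, and $f_{k+1}<R_k$. Hence, $R_{k+M}\le R_k/4$ and $\overline\rho^{\,M}\le1/4$.

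## 3. Exact Convergence Factors and Farey Fractions

We analyze first the runs that switch between $\hat\alpha$ and one other steplength. Afterward, we give conditions under which the original search enters this regime.

Fix $\alpha^+\in\mathcal A$ with $\alpha^+L>2$. Put $t=\hat\alpha L$ and $t^+=\alpha^+L$, and define the positive numbers
$$a=\log\varphi(t^+),\qquad b=-\log\varphi(t),\qquad \eta=\log\frac{\psi(t^+)}{\varphi(t^+)},\qquad \theta=\frac b{a+b}. \tag{18}$$
For integers $1\le p\le q$, let
$$E(p,q)=\psi(t^+)\varphi(t^+)^{p-1}\varphi(t)^{q-p}=\exp[\eta-(a+b)(q\theta-p)].$$
By Assumption 2.1, $\theta$ is irrational and $E(p,q)\ne1$. Define
$$\nu_M=\max\big(\{0\}\cup\{p/q:\ 1\le p\le q\le M,\ E(p,q)<1\}\big),\qquad v_M=(a+b)(\theta-\nu_M). \tag{19}$$
If the step $\alpha^+$ were used with frequency $\theta$, the component belonging to $L$ would have zero exponential growth rate. The number $\nu_M$ is the largest frequency that a window of length $M$ can certify for this component.

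For $0\le x<1$, let $F_M(x)$ be the largest Farey fraction of order $M$ not exceeding $x$, that is, the largest $p/q\le x$ with $1\le q\le M$. Put $F_M(x)=0$ for $x<0$.

**Lemma 3.1.** Let $\xi=\eta/(a+b)$. Then,
$$F_M(\theta-2\xi/M)\le\nu_M\le F_M(\theta-\xi/M). \tag{20}$$
The sequence $v_M$ is positive and nonincreasing, $v_1=b$, and
$$v_M\le(a+b+\eta)/M,\qquad \lim_{M\to\infty}Mv_M=\eta. \tag{21}$$

**Proof.** The condition $E(p,q)<1$ reads $q\theta-p>\xi$. This gives the right inequality in (20), the value $v_1=b$, and the bound $v_M\ge\min\{b,\eta/M\}$. Monotonicity is clear from (19). A positive fraction $p/q\le\theta-2\xi/M$ with $q\le M$ can be rewritten with $M/2<q\le M$, and then $q\theta-p>\xi$. This gives the left inequality in (20).

For $q\le M$, let $p=\lfloor q\theta-\xi\rfloor$. Then, $\nu_M\ge p/q$, also when $p\le0$. Hence,
$$qv_M\le\eta+(a+b)\{q\theta-\xi\},$$
where the braces denote the fractional part. The choice $q=M$ proves the first part of (21). Since $\theta$ is irrational, for each $\varepsilon>0$ there is an $N$ such that any $N$ consecutive integers contain a $q$ with $\{q\theta-\xi\}<\varepsilon$. Taking such a $q$ in $(M-N,M]$, we get $\limsup Mv_M\le\eta$. □

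Write $Z_k=z_{k,r}$, and define the affine functions
$$\ell_i(\nu)=\nu\log\varphi(\alpha^+\lambda_i)+(1-\nu)\log\varphi(\hat\alpha\lambda_i).$$
The function $\ell_r(\nu)=(a+b)(\nu-\theta)$ is increasing, and $\ell_r(\nu_M)=-v_M$. Since $t^+>2$, we have $\varphi(\alpha^+\lambda_i)<\varphi(t^+)$ and $\psi(\alpha^+\lambda_i)<\psi(t^+)$ for $i<r$. Therefore,
$$\nu_*=\min\{\nu\in[0,1]:\ \ell_i(\nu)\le\ell_r(\nu)\text{ for all }i\},\qquad \rho_*=\exp\ell_r(\nu_*) \tag{22}$$
are well defined, and $\nu_*<1$. Neither number depends on $M$. We shall need the condition
$$\psi(\alpha^+\lambda_i)<1\quad\text{or}\quad\varphi(\hat\alpha\lambda_i)<\varphi(t),\qquad\text{for each }i<r. \tag{23}$$
It implies that $\rho_*<1$. Indeed, if $\nu_*=0$, then $\rho_*=\varphi(t)$. Otherwise, $\rho_*=\exp\ell_i(\nu_*)$ for some $i$ with $\ell_i(0)>\ell_r(0)$. This $i$ satisfies the first alternative in (23), so $\ell_i<0$ on $[0,1]$.

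**Lemma 3.2.** Suppose that (23) holds. Consider a run with $\liminf Z_k/f_k>0$ such that, for all large $k$,
$$\alpha_k=\alpha^+\quad\text{if }T_k(\alpha^+)\le R_k,\qquad \alpha_k=\hat\alpha\quad\text{otherwise}. \tag{24}$$
Then,
$$e^{-v_M}\le\underline\rho\le\overline\rho\le\max\{\rho_*,e^{-v_M}\}. \tag{25}$$
If, in addition, $f$ is quadratic and $z_{0,i}>0$ for all $i$, then $\underline\rho=\overline\rho=\max\{\rho_*,e^{-v_M}\}$.

**Proof.** Let $N_k$ be the number of $j<k$ with $\alpha_j=\alpha^+$. By (9) and the assumption on $Z_k$, we have $Z_{k+1}=[1+o(1)]\varphi(\alpha_kL)Z_k$, and hence
$$k^{-1}\log f_k=\ell_r(N_k/k)+o(1).$$
So (25) follows if all limit points of $N_k/k$ lie between $\nu_M$ and $\max\{\nu_*,\nu_M\}$.

*Lower bound.* We may assume that $\nu_M=p/q>0$, where $q\le M$ and $E(p,q)<1$. Suppose that $k$ is large and that at most $p-1$ of the steps $\alpha_{k-q+1},\dots,\alpha_{k-1}$ equal $\alpha^+$. By (9),
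$$T_k(\alpha^+)=\sum_iw_iz_{k-q+1,i}+o(f_{k-q+1}),\qquad w_i=\psi(\alpha^+\lambda_i)\prod_{j=k-q+1}^{k-1}\varphi(\alpha_j\lambda_i).$$
Here, $w_r\le E(p,q)<1$. If $i<r$ satisfies the first alternative in (23), all factors of $w_i$ are less than 1. If it satisfies the second, then $w_i\le w_r$. Since the $w_i$ take finitely many values, we get $T_k(\alpha^+)\le f_{k-q+1}\le R_k$, so that $\alpha_k=\alpha^+$.

Thus, every late block of $q$ steps that ends with $\hat\alpha$ contains at least $p$ steps $\alpha^+$. Partition the steps before $k$ backward, removing a single step if the last remaining one is $\alpha^+$, and a block of $q$ steps otherwise. This shows that $N_k\ge(p/q)k-O(1)$.

*Upper bound.* Fix $\nu$ with $\max\{\nu_*,\nu_M\}<\nu<1$. There is a $\Delta>0$ such that $\ell_i-\ell_r\le-\Delta$ on $[\nu,1]$ for all $i<r$. Let $B$ bound $|z_k|/Z_k$ for large $k$. Choose $\varepsilon>0$ so that no $E(p,q)$ with $q\le M$ lies in $[1,1+2\varepsilon]$. Then, choose $D\ge M$ with $Be^{-\Delta(D-M)}\le\varepsilon$.

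Fix an integer $J$, and put $n_j=N_{k+j}-N_k$. We prove by induction on $j$ that, if $k$ is large enough,
$$n_j\le\nu j+D+1,\qquad0\le j\le J. \tag{26}$$
This is clear for $j=0$. In passing from $j$ to $j+1$, only the case where $n_j>\nu j+D$ and $\alpha_{k+j}=\alpha^+$ needs attention. In this case, $j>D$, and there is a $q\in\{1,\dots,M\}$ such that
$$T_{k+j}(\alpha^+)\le f_{k+m},\qquad m=j+1-q.$$
We have $m>D-M$ and $n_m\ge n_j-M>\nu m$. Applying (9) over the $m\le J$ steps after $k$, we find that
$$f_{k+m}\le[1+Be^{-\Delta m}+o(1)]Z_{k+m}\le[1+\varepsilon+o(1)]Z_{k+m}.$$
On the other hand, with $p=n_{j+1}-n_m$,
$$T_{k+j}(\alpha^+)\ge[\psi(t^+)-o(1)]Z_{k+j}\ge[E(p,q)-o(1)]Z_{k+m}.$$
The choice of $\varepsilon$ forces $E(p,q)<1$. Hence, $p\le\nu_Mq<\nu q$, and
$$n_{j+1}=n_m+p\le\nu(j+1)+D+1.$$
This proves (26). It follows that $\limsup N_k/k\le\nu+(D+1)/J$. Now let $J\to\infty$, and then let $\nu$ decrease to $\max\{\nu_*,\nu_M\}$.

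*Quadratic case.* Here,
$$\log(z_{k,i}/Z_k)=k(\ell_i-\ell_r)(N_k/k)+O(1).$$
The left side is bounded above. By (22), every limit point of $N_k/k$ is therefore at least $\nu_*$. □

The constant $1/(1+4\delta)$ in Theorem 2.1 is best possible whenever $\sigma<1-\delta$. To see this, take $f(x)=x^2/2$ and $\bar\alpha$ slightly larger than 2, subject to Assumption 2.1. Then, $\mathcal A=\{\sigma\bar\alpha,\bar\alpha\}$, and Lemmas 3.1–3.2 give
$$\lim_{M\to\infty}\underline\rho^{\,M}=e^{-\eta}=[1+2\delta\bar\alpha/(\bar\alpha-1)^2]^{-1}.$$
This tends to $1/(1+4\delta)$ as $\bar\alpha\downarrow2$.

We now return to the original search, with any number of backtracking steps. For the rest of this section, let $\alpha^+=\hat\alpha/\sigma$, and assume that
$$t>2\sigma,\qquad t>2-2\sigma(1-\delta). \tag{27}$$
We also assume that
$$\bar\alpha=\alpha^+\qquad\text{or}\qquad K:=\varphi(t)\,\psi(t/\sigma^2)/\psi(t/\sigma)>1. \tag{28}$$
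For the parameters $\sigma=1/2$ and $\delta=10^{-3}$ of Ref. 2, the number $t$ always lies in $[0.999,1.998)$. Condition (27) then means $t>1.001$, and $K>1$ holds for $t\ge1.4$. The latter range contains about half of all values of $\bar\alpha$ on a logarithmic scale.

**Theorem 3.1.** Suppose that Assumption 2.1 and (27)–(28) hold. There is a constant $C$, depending only on $t,\sigma,\delta$, such that the following is true for $M\ge C\kappa\log(2\kappa)$. Every run of the original search with
$$\limsup_{k\to\infty}Z_k/f_k>0 \tag{29}$$
satisfies
$$\lim_{k\to\infty}[f_k-f(x^*)]^{1/k}=e^{-v_M}. \tag{30}$$
If $H$ is a multiple of the identity, then (30) holds for every run and every $M\ge1$.

For every $M$, the starting points that generate a run satisfying (29) have Lebesgue density one at $x^*$. If $f$ is quadratic, they include all points with $Z_0>0$.

**Proof.** Adding the inequalities in (27), we see that $t>1$. Let $W_k$ be the sum of the $z_{k,i}$ with $\hat\alpha\lambda_i\le2-t$. Let $V_k$ be the sum of those with $2-t<\hat\alpha\lambda_i<t$. Then, $|z_k|=W_k+V_k+Z_k$.

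For an eigenvalue $\lambda$ of the first group and $\alpha\in\{\hat\alpha,\alpha^+\}$, we have
$$t/\kappa\le\alpha\lambda\le(2-t)/\sigma<2(1-\delta).$$
Since $\psi(\tau)=1-\tau[2(1-\delta)-\tau]$, there is a $c_1\in(0,1)$, depending only on $t,\sigma,\delta$, such that
$$\varphi(\alpha\lambda)\le\psi(\alpha\lambda)\le\omega:=1-c_1/\kappa.$$
We also require $c_1\le1-\varphi(t)$. For the second group, there is an $\omega'<1$ such that $\varphi(\alpha\lambda)\le\omega'\varphi(\alpha L)$ for all $\alpha\in\mathcal A$. Thus, (23) holds, and the argument following (23) shows that $\rho_*\le\omega$.

*Step 1: the top component persists.* Call an index $k$ *short* if $\alpha_k=\hat\alpha$. At a late short index, $\alpha^+$ has been rejected, so
$$R_k\le\psi(t^+)(Z_k+V_k)+\omega W_k+o(R_k). \tag{31}$$
Since $W_k\le[1+o(1)]R_k$, this gives
$$Z_k+V_k\ge[c_2-o(1)]R_k,\qquad c_2=(1-\omega)/\psi(t^+).$$
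Fix $B\ge1$ and $0<\varepsilon\le\varphi(t)c_2/[2(1+B)]$, and consider the inequalities
$$V_k\le BZ_k,\qquad Z_k\ge\varepsilon R_k. \tag{32}$$
If they hold at $k$, then (9) gives
$$Z_{k+1}=[1+o(1)]\varphi(\alpha_kL)Z_k,\qquad V_{k+1}/Z_{k+1}\le\omega'V_k/Z_k+o(1). \tag{33}$$
If $k$ is short, then $Z_{k+1}\ge[\varphi(t)c_2/(1+B)-o(1)]R_k$. If it is not, then $Z_{k+1}\ge Z_k$, because $\varphi(\alpha_kL)\ge\varphi(t^+)>1$. Thus, (32) passes from $k$ to $k+1$ once the relative errors in (9) are small enough in terms of $B$ and $\varepsilon$.

By (9) and Assumption 2.1, $f_{k+1}/f_k$ is bounded away from zero for large $k$. Hence, $R_k=O(f_k)$. So (29) provides $B$ and $\varepsilon$ for which (32) holds at arbitrarily late indices, and therefore at all large indices. Then, $\liminf Z_k/f_k>0$, and $V_k/Z_k\to0$ by (33).

After each late short index, the ratio $Z_k/R_k$ is now at least $\varphi(t)c_2/2$. At each other late index, it grows by a factor of at least $[1+\varphi(t^+)]/2$. It never exceeds 2. Hence, there are infinitely many short indices, and consecutive ones are eventually at most $G$ apart, where $G\le C_1\log(2\kappa)$ and $C_1$ depends only on $t,\sigma,\delta$.

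*Step 2: steps longer than $\alpha^+$ disappear.* There is nothing to prove if $\bar\alpha=\alpha^+$, so assume that $K>1$. Let $j<j'$ be consecutive late short indices, and suppose that $\alpha_k>\alpha^+$ for some $j<k<j'$. Then, $\alpha_kL\ge t/\sigma^2$ and $Z_k\ge\varphi(t)Z_j-o(R_j)$. Using the acceptance of $\alpha_k$, and then (31) at $j$, we obtain
$$\begin{aligned}
R_j\ge T_k(\alpha_k)&\ge\psi(t/\sigma^2)Z_k+W_{k+1}-o(R_j)\\
&\ge K(R_j-\omega W_j)+W_{k+1}-o(R_j).
\end{aligned}$$
Equivalently,
$$0\le W_{k+1}\le\omega W_j-(K-1)(R_j-\omega W_j)+o(R_j). \tag{34}$$
In particular, $W_{k+1}\le\omega W_j+o(R_j)$ after any such step. The steps $\hat\alpha$ and $\alpha^+$ multiply $W$ by at most $\omega$, up to the errors in (9). Whether or not a longer step occurs, we therefore have
$$W_{j'}\le\omega W_j+o(R_j).$$
The $M-1$ indices preceding a late short index $j$ include at least $m=\lfloor(M-1)/G\rfloor$ short ones. At each of them, the function value is at most $R_j$ and the reference value is $O(R_j)$. Iterating the last inequality gives
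$$W_j\le[\omega^m+o(1)]R_j.$$
However, (34) requires $\omega W_j\ge[1-1/K-o(1)]R_j$. So no late step exceeds $\alpha^+$, provided that $\omega^m<1-1/K$. This is the case for $M\ge C\kappa\log(2\kappa)$ with a suitable $C$.

*Step 3: conclusion.* Since $\bar\alpha_k\ge\alpha^+$ for large $k$, the run satisfies (24), and Lemma 3.2 applies. By (21), we can enlarge $C$ so that $e^{-v_M}\ge\omega\ge\rho_*$. Then, (25) gives (30). If $H$ is a multiple of the identity, then (29) is automatic, $W_k=0$, and $\nu_*=0$. In that case, Steps 2 and 3 need no restriction on $M$.

If $f$ is quadratic and $Z_0>0$, then (32) holds at $k=0$ for suitable $B$ and $\varepsilon$. It is preserved from there on, because the errors vanish.

For general $f$, fix $\varepsilon_0>0$ and consider starting points with $Z_0\ge\varepsilon_0f_0$. Since $f_k\le f_0$ and $\|x_{k+1}-x_k\|\le\bar\alpha\|g_k\|$, the iterates remain in any prescribed neighborhood of $x^*$ if $x_0$ is close enough to $x^*$. They then converge to $x^*$, since $f$ is uniformly convex there. Moreover, (32) is preserved from $k=0$, with $B$ and $\varepsilon$ determined by $\varepsilon_0$. The upper density at $x^*$ of the set $\{Z_0<\varepsilon_0f_0\}$ tends to zero with $\varepsilon_0$, which completes the proof. □

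The factor in (30) depends on $f$ only through $t$. By (20), for fixed $M$ and small $\delta$, we have $\nu_M=F_M(\theta)$. The rate $v_M$ is then $a+b$ times the distance from $\theta$ to its lower Farey neighbor. The mean spacing of the Farey fractions is asymptotic to $\pi^2/(3M^2)$ (Ref. 13), so this rate can be small even for moderate $M$.

When one backtracking step suffices, we can treat all values of $M$.

**Theorem 3.2.** Let $f$ be a strictly convex quadratic. Suppose that Assumption 2.1 and (27) hold, that $\bar\alpha=\alpha^+$, and that $x_0-x^*$ has a nonzero component in every eigenspace of $H$. Then, for either search and every $M\ge1$,
$$\lim_{k\to\infty}[f_k-f(x^*)]^{1/k}=\max\{\rho_*,e^{-v_M}\}. \tag{35}$$
This factor is nondecreasing in $M$, and $\rho_*$ is the factor of the Armijo search.

**Proof.** Since $\mathcal A=\{\hat\alpha,\bar\alpha\}$, the two searches coincide and satisfy (24). The proof of Theorem 3.1 gives (23) and $\liminf Z_k/f_k>0$ for every $M$. So (35) follows from Lemma 3.2. Finally, $v_M$ is nonincreasing, and $e^{-v_1}=\varphi(t)\le\rho_*$. □

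For $\sigma=1/2$, the conditions on the steplength in Theorem 3.2 amount to $2(1+\delta)<\bar\alpha L<4(1-\delta)$, together with Assumption 2.1.

## 4. Modified Nonmonotone Line Search

Lemma 2.2 applies to the modified search. Hence, for any spectrum, its persistent runs also satisfy $\underline\rho\ge1-O(1/M)$. When only the largest eigenvalue can cause a rejection, we obtain the exact factor. In this section, $s=\infty$, and $\tilde\nu_M,\tilde v_M$ denote the numbers (19) for the choice $\alpha^+=\bar\alpha$.

**Theorem 4.1.** Suppose that (5) and Assumption 2.1 hold, and that $\bar\alpha\lambda_i<2(1-\delta)$ for all $i<r$. Then, for all sufficiently large $M$, every persistent run of the modified search satisfies
$$\lim_{k\to\infty}[f_k-f(x^*)]^{1/k}=e^{-\tilde v_M}. \tag{36}$$
If $H$ is a multiple of the identity, then (36) holds for every run and every $M\ge1$.

**Proof.** In the notation of Lemma 2.2, we have $U_k=Z_k$. Let $\alpha\in\mathcal A$ with $\alpha>\hat\alpha$. By the definition of $\hat\alpha$ and Assumption 2.1, $\psi(\alpha L)>1$. It follows from (9), (11), and (13) that
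$$\begin{aligned}
T_k(\alpha)-f_k&\ge[\psi(\alpha L)-1]Z_k-S_k-o(R_k)\\
&\ge\big(2c[\psi(\alpha L)-1]-\omega_0^{M-1}-o(1)\big)R_k.
\end{aligned}$$
If $M$ is large, this is positive for all large $k$. Every late Armijo phase therefore ends at $\hat\alpha$, and (24) holds with $\alpha^+=\bar\alpha$. The first alternative in (23) holds by assumption, and $\liminf Z_k/f_k>0$ by (13). Since $\rho_*<1$ and $\tilde v_M\to0$, Lemma 3.2 gives (36).

If $H$ is a multiple of the identity, then $T_k(\alpha)=[\psi(\alpha L)+o(1)]f_k$, $Z_k/f_k\to1$, and $\nu_*=0$. So Lemma 3.2 gives (36) for every $M$. □

Two consequences follow. First, let $H$ be a multiple of the identity. By (19), $\tilde\nu_M=0$ if and only if $E(1,M)>1$. Thus, the modified search has the same factor as the Armijo search precisely when
$$M<1+b^{-1}\log\psi(\bar\alpha L). \tag{37}$$
The range of memories for which the modification removes the slowdown grows only logarithmically with the trial steplength.

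Second, suppose that the assumptions of Theorems 3.1 and 4.1 both hold, and that $\bar\alpha>\hat\alpha/\sigma$. By (21),
$$\lim_{M\to\infty}\frac{\tilde v_M}{v_M}=\frac{\log[1+2\delta\bar\alpha L/(\bar\alpha L-1)^2]}{\log[1+2\delta(t/\sigma)/(t/\sigma-1)^2]}<1, \tag{38}$$
since $\tau/(\tau-1)^2$ decreases for $\tau>1$. For large $M$, the modified search is therefore the slower of the two. For fixed $t$, the limit in (38) tends to zero as $\bar\alpha L\to\infty$.

Table 1 illustrates the formulas for $f(x)=x^2/2$, with $\sigma=1/2$, $\delta=10^{-3}$, and $\bar\alpha=1.4\cdot2^{14}$. The cost is the asymptotic number of iterations needed to reduce $f$ by a factor of 10, namely, $(\log10)/v_M$ or $(\log10)/\tilde v_M$. The entries are evaluations of (19), not experimental results. To the digits shown, they are unchanged by sufficiently small perturbations of $\bar\alpha$, so Assumption 2.1 is no restriction.

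**Table 1.** Frequency of the longer step and cost per decimal digit.

| $M$ | Original: $\nu_M$ | Original: cost | Modified: $\tilde\nu_M$ | Modified: cost |
|---|---|---|---|---|
| 1 | 0 | 1.3 | 0 | 1.3 |
| 2–4 | 1/2 | 7.0 | 0 | 1.3 |
| 5–11 | 3/5 | 83 | 0 | 1.3 |
| 12–22 | 3/5 | 83 | 1/12 | 357 |
| 23–86 | 14/23 | 1504 | 1/12 | 357 |

At $M=10$, the modified search matches the Armijo search, while the original search is more than sixty times slower. A similar pattern appears for problem MGH25 in Table 1 of Ref. 2, although we do not claim that our hypotheses hold in that experiment. At $M=12$, the order of the two nonmonotone searches is reversed.

## 5. Discussion and Conclusions

Under (5), and apart from the exceptional steplengths and starting points described above, a long memory slows the gradient method at every nondegenerate minimizer. The original search repeatedly brings the function value back close to the reference value. Little more than the decrease enforced by $\delta$ is then gained per window. In the range (27)–(28), the exact loss is governed by a rational approximation problem.

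The arguments for individual runs use only the expansions (9) and the acceptance of steps $\alpha\le\hat\alpha$ near $x^*$. After a linear change of variables, both remain valid for directions $d_k=-P_kg_k$, where $P_k$ tends to a symmetric positive definite matrix $P$. In that case, $\|g_k\|^2$ in (3) is replaced by $-g_k^Td_k$, and the $\lambda_i$ are the eigenvalues of $PH$. Thus, (17), (30), and (36) also apply, under the corresponding hypotheses, to Newton-type methods whose Hessian approximation has a limiting error large enough for (5) to hold. They do not apply to the exact Newton method with unit trial steps, or to adaptive trial steps such as those of Barzilai and Borwein.

Three questions remain open. The threshold $M_0$ in Theorem 2.1 comes from a compactness argument, and we have no explicit bound for it in general. Outside (27)–(28), we have no general formula for the factor of the original search. Finally, we do not know whether the constant $1/(1+4\delta)$ is valid for the modified search when several eigenvalues can cause a rejection.
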